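# Convergence of the Cauchy iteration and smoothness of the mean spectral density for disordered regular trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean spectral density of a disordered regular graph can be approximated by inserting a Cauchy distribution into the recursive equation for the local Green function and iterating at real energy. We ask whether these approximations converge. Let the coordination number be at least three, with independent diagonal elements $e$ and off-diagonal elements $V$. Suppose that $e$, $V$ and $1/V$ have moments of all orders and that $e$ and $V^2$ are not both constant. We prove that the equation has exactly one real solution at every real energy. The iterations converge to it exponentially fast, except at the band centre of purely off-diagonal disorder. The spectral density is infinitely differentiable on the whole line. The disorder need not have a density, so the Anderson–Bernoulli model is included at every non-zero coupling. For Gaussian off-diagonal elements and zero diagonal, we prove uniqueness and exponential convergence at all non-zero energies.

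## I. Introduction

Random matrices on a regular tree are among the few disordered models whose Green function obeys a closed equation. Let each vertex have $K+1$ neighbours, with $K\ge2$. Let $M$ be the real symmetric matrix whose diagonal elements are copies of a random variable $e$ and whose elements on the edges are copies of a random variable $V$, all independent.

Cut one edge, and denote by $\Gamma(z)$ the diagonal element of $(M-z)^{-1}$ at the root of one half. By the Schur complement formula, its law solves the tree equation [1]
$$x_0=-\frac1S,\qquad S=z-e+\sum_{j=1}^K V_j^2x_j .\tag{1}$$
Here the variables on the right are independent, and $x_0,x_1,\dots,x_K$ have the same law.

For $\operatorname{Im}z>0$ this recursion is a contraction in the hyperbolic metric, and its iterations converge [2, 3]. Bogomolny and Giraud [4] work directly at a real energy $z=E$, with real $x_j$. Their zeroth approximation is a Cauchy distribution, and higher orders are obtained by iterating (1). They find numerically that the first order improves on the zeroth.

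It is natural to ask whether this hierarchy converges to the true spectral density. There is no imaginary part to damp the errors. Indeed, for $e=0$, $V=1$ and $|E|<2\sqrt K$, the pole of the Cauchy distribution is moved by an elliptic Möbius map, so it circles its fixed point without approaching it. Inside the band, convergence has to come from the disorder.

Real solutions also enter the criterion for localization [1, 5, 6], but little has been proved about them. Miller and Derrida [7] related them to complex solutions, assuming that the real iterations converge. Aggarwal and Lopatto [8] proved existence for diagonal disorder with a regular density, and remarked that uniqueness was not previously known. Their estimates give uniqueness for large $K$ and hopping of order $1/(K\ln K)$, near the mobility edge.

The spectral density is bounded when $e$ has a bounded density [9]. For sufficiently regular laws, it is known to be analytic or smooth near the Cauchy law [10], at strong disorder [11], and in regions of localization [12]. For arbitrary bounded potentials, the closest result we know is logarithmic Hölder continuity of the integrated density on a large class of Cayley graphs [13]. On a line ($K=1$), strong Bernoulli disorder gives the mean spectral measure a singular component [14].

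We show that, under moment conditions, any disorder makes the real solution unique and the spectral density smooth. The hierarchy then converges at every energy, with one explicit exception.

Section II states the results. Section III constructs real solutions and proves that all of them are smooth. Section IV proves that each of them attracts the Cauchy iterations away from the exceptional energy, and deduces the main theorem. Sections V and VI discuss diagonal and off-diagonal disorder, including both models of Ref. [4].

## II. Spectral density and main results

We work under one of two hypotheses.

* **(H)** The variables $e$, $V$ and $1/V$ have finite moments of all orders, and $e$ and $V^2$ are not both constant.
* **(G)** $e=0$ and $V$ is a standard Gaussian variable.

Edges with $|V|$ above a large threshold form finite clusters almost surely. Hence $M$ is a bounded operator plus a direct sum of finite blocks, and it is essentially self-adjoint. Let $\rho$ be its mean spectral measure at a vertex. This is the limiting eigenvalue distribution of the corresponding random regular graphs [15].

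Write $T\mu=T_E\mu$ for the law of $x_0$ in (1) when $z=E$ and the $x_j$ have law $\mu$. A *real solution* is a probability law on $\mathbb R$ for which $S\ne0$ almost surely and $T\mu=\mu$. An energy $E$ is *exceptional* if $e=E$ almost surely.

Given a density $g^{(0)}$, put $g^{(n)}=T^ng^{(0)}$. Reference [4] uses two approximations to the spectral density. The first is
$$\rho^{(n)}(E)=\mathbb E\,\delta\Big(E-e+\sum_{j=1}^{K+1}V_j^2x_j\Big),\qquad x_j\sim g^{(n)},\tag{2}$$
and the second is
$$\tilde\rho^{(n)}(E)=\mathbb E\int \frac1{y^2V^2}\,g^{(n)}\Big(\frac1y\Big)\,g^{(n)}\Big(\frac y{V^2}\Big)\,dy .\tag{3}$$
For $n=0$ and a self-consistent Cauchy density, they are the single defect approximation and the modified effective medium approximation.

Let $\chi(t)=\mathbb E\,\mathrm e^{it(E-e)}$, and let $\Phi_n$ be the characteristic function of $V^2x$ with $x\sim g^{(n)}$. For $n\geq1$,
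$$\rho^{(n)}=\frac1\pi\operatorname{Re}\int_0^\infty\chi\,\Phi_n^{K+1}dt,\qquad \tilde\rho^{(n)}=\frac1\pi\operatorname{Re}\int_0^\infty\chi\,\Phi_{n-1}^{K}\Phi_n\,dt .\tag{4}$$

We identify $\mathbb R\cup\{\infty\}$ with the unit circle through $w(x)=(x-i)/(x+i)$, and write $\langle x\rangle=(1+|x|^2)^{1/2}$. Up to a constant, a density $g$ on the line becomes the density $\langle x\rangle^2g(x)$ on the circle.

**Theorem 1.** *Assume* (H).

(i) *For every real $E$ there is exactly one real solution. It has a density $g_E$, which on the circle is infinitely differentiable jointly in $x$ and $E$.*

(ii) *The measure $\rho$ has a density $\rho(E)\in C^\infty(\mathbb R)$. It is given by* (2) *or* (3) *with $g_E$ in place of $g^{(n)}$.*

(iii) *Let $E$ be non-exceptional. Let $g^{(0)}$ be a Cauchy density, or any probability density with $0<c\le\langle x\rangle^2g^{(0)}\le C$. There is $\theta<1$ such that, as $n\to\infty$, $g^{(n)}-g_E=O(\theta^n)$ in every $C^m$ norm on the circle, and*
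$$\rho^{(n)}(E)=\rho(E)+O(\theta^n),\qquad\tilde\rho^{(n)}(E)=\rho(E)+O(\theta^n).$$

**Theorem 2.** *Assume* (G). *Then $\rho$ has a continuous density on $\mathbb R\setminus\{0\}$. For each $E\neq0$ there is exactly one real solution $g_E$. The iterates of any Cauchy density converge to it exponentially fast in $L^2(\langle x\rangle^2dx)$, and both* (2) *and* (3) *converge exponentially fast to $\rho(E)$.*

Section VI shows that the exceptional energy has to be excluded from the statements on convergence of $g^{(n)}$.

We shall use the Cauchy projection of Ref. [7] (see also [3]). The projection of a law $\Lambda$ on the closed upper half-plane $\overline{\mathbb C}_+$ is the law $\mu$ of $\operatorname{Re}z+\xi\operatorname{Im}z$, where $z\sim\Lambda$ and $\xi$ is an independent standard Cauchy variable. By the Poisson formula,
$$\int f\,d\mu=\int f\,d\Lambda\tag{5}$$
for every bounded continuous $f$ that is holomorphic in $\mathbb C_+$. The projection commutes with independent sums, positive dilations and the map $x\mapsto-1/x$. It therefore commutes with $T$.

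## III. Real solutions of the tree equation

### A. Existence

When the disorder has atoms, $\Gamma(E+i\eta)$ could a priori escape to infinity as $\eta\to0$. We exclude this by bounding the fluctuations of $\ln\operatorname{Im}\Gamma$. Aizenman, Sims and Warzel [16] bounded such fluctuations by the Lyapunov exponent. Here we use the Bethe free energy, whose upper bound is automatic.

**Lemma 1.** *Assume* (H) *or* (G). *Every sequence $z_n\to E$ in $\mathbb C_+$ has a subsequence along which $\Gamma(z_n)$ converges in law in $\overline{\mathbb C}_+$. The projection of the limit is a real solution.*

*Proof.* The Green function at a vertex of the full tree is $G=-1/S_+$, where $S_+$ is the sum in (1) with $K+1$ branches. Separating the last branch gives
$$S_+=S\,(1-V^2\Gamma\Gamma'),\qquad G=\frac{\Gamma'}{1-V^2\Gamma\Gamma'},$$
where $V$, $\Gamma$ and $\Gamma'=-1/S$ are independent. Consider the free energy
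$$\mathbb E\ln S_+-\tfrac{K+1}2\,\mathbb E\ln(1-V^2\Gamma\Gamma').$$
With $\eta=\operatorname{Im}z$, the bounds $|G|\le\eta^{-1}$ and $|\partial_z\Gamma|\le\eta^{-2}$ allow differentiation under the expectation. The terms containing $\partial_z\Gamma$ cancel, and the derivative is $-\mathbb EG$. Comparison at $z=i\eta\to i\infty$ gives the Bethe form of the Thouless formula,
$$\int\ln|E'-z|\,\rho(dE')=-\mathbb E\ln|\Gamma|-\frac{K-1}2\,\mathbb E\ln|1-V^2\Gamma\Gamma'| .\tag{6}$$
The left side is bounded above for bounded $z$, since $\rho$ has a finite second moment.

Let $\Gamma_0,\dots,\Gamma_K$ be related by (1). Put $y_j=\ln\operatorname{Im}\Gamma_j$ and $y_*=\max_{1\le j\le K}y_j$. These variables are integrable, because $\eta|\Gamma|^2\le\operatorname{Im}\Gamma\le1/\eta$. The imaginary part of (1) gives
$$2\ln|\Gamma_0|\le y_0-y_*+\sum_j|\ln V_j^2| .\tag{7}$$
Let primes denote an independent copy of all these variables. We use $\ln|1-u|\le\ln2+(\ln|u|)_+$ together with the crossed pairing
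$$(y_0-y_*+y_0'-y_*')_+\le(y_0-y_*')_++(y_0'-y_*)_+ .$$
Then (6) and (7) imply
$$\mathbb E(y_*-y_0)-(K-1)\,\mathbb E(y_0-y'_*)_+\le C .$$
With $q(s)=\mathbb P(y_0\le s)$, the left side equals
$$\int\big[q-q^K-(K-1)q^K(1-q)\big]ds=\int(1-q)\sum_{j=1}^{K-1}(q^j-q^K)\,ds\ \ge\int q(1-q)^2ds .$$
Hence $y_0$ lies, with probability at least $1-2\varepsilon$, in a deterministic interval of length $C\varepsilon^{-3}$. The same holds for $y_1$, with the same interval. Since $y_*\ge y_1$, Eq. (7) shows that the laws of $\Gamma(z)$ are tight for bounded $z$.

Tightness of $\Gamma=-1/S$ also prevents $S$ from acquiring an atom at zero. So we may pass to the limit in (1) along a subsequence, and then project. ∎

### B. Square integrability

From here to the end of Section IV we assume (H). For a real solution $\mu$, write $S=V_1^2x_1+b$. Let $\sigma$, $\nu$ and $\beta$ be the laws of $S$, $V_1^2x_1$ and $b$, so that $\sigma=\nu*\beta$.

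We need the following result of Li [17, Theorem 1.3 of the arXiv version]. Let $\gamma$ be a random element of $SL_2(\mathbb R)$ with $\mathbb E\|\gamma\|^\varepsilon<\infty$ for some $\varepsilon>0$, whose support generates a Zariski dense subgroup. Then its unique stationary law $\mu$ on the circle satisfies
$$\int \mathrm e^{it\phi}r\,d\mu\to0\quad\text{as }|t|\to\infty$$
for all $r\in C^1$ and real $\phi\in C^2$ with $\phi'\ne0$ on the support of $r$.

**Lemma 2.** *Every real solution has a density $g$ with $\int g^2\langle x\rangle^2dx<\infty$.*

The proof compares smoothed $L^2$ norms before and after one step of (1). Related comparisons are used in [18, 19].

*Proof. Step 1: no atoms.* Suppose $\mu$ has atoms, and let $\mathcal A$ be the finite set of its heaviest ones. The atoms of $\sigma$ at the points of $-1/\mathcal A$ have the same mass. Since $\sigma\{s\}=\mathbb E\,\mu\{(s-b)/V_1^2\}$, we get $-1/\mathcal A=V_1^2\mathcal A+b$ almost surely. Thus $b$ is a function of $V_1$ and is independent of it, so $b$ is constant. This forces $e$ and $V^2$ to be constant, contrary to (H). Hence $\mu$, $\nu$ and $\beta$ have no atoms.

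*Step 2: two norms.* The chordal distance
$$d(x,x')=\frac{|x-x'|}{\langle x\rangle\langle x'\rangle}=\frac12|w(x)-w(x')|$$
is invariant under $x\mapsto-1/x$. For a finite measure $\tau$ and $h>0$, define the Hilbert norms
$$\|\tau\|_h^2=\iint \mathrm e^{-d(x,x')^2/h^2}d\tau\, d\tau,$$
$$|\tau|_h^2=\iint \mathrm e^{-(x-x')^2/h^2}d\tau\, d\tau=\frac h{2\sqrt\pi}\int|\hat\tau(t)|^2\mathrm e^{-h^2t^2/4}dt .$$
Replacing $h$ by $Lh$, with $L\ge1$, increases either norm by a factor of at most $L$. This follows by Fourier transformation in the plane and on the line, respectively.

For positive $\tau$, both norms increase with $\tau$ and with $h$, and $|\tau|_h\le\|\tau\|_h$. If moreover $\tau$ is supported in $[-R,R]$, then $\|\tau\|_h\le|\tau|_{\langle R\rangle^2h}$.

Put $n(h)=\|\mu\|_h=\|\sigma\|_h$. By Minkowski's inequality, for every $L\ge1$,
$$|\nu|_h\le\mathbb E\,n(h/V^2)\le(1+C/L)\,n(Lh).\tag{8}$$

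*Step 3: the neighbourhood of infinity.* Let $\tau^{>R}$ denote the restriction of $\tau$ to $|x|>R$, and put
$$\epsilon(R)=\sup_h\|\mu^{>R}\|_h/n(h)\le1 .$$
For $R\ge1$ and $I=(-1/R,1/R)$, convexity of the squared norm gives
$$\|\mu^{>R}\|_h^2\le|1_I\sigma|_{2h}^2\le\int|1_{I-b}\,\nu|^2_{2h}\,\beta(db)\le|\nu|^2_{2h}\,\sup_x\beta(I-x).$$
Since $\beta$ has no atoms, (8) shows that $\epsilon(R)\to0$ as $R\to\infty$. By dominated convergence, uniformly in $h$,
$$|\nu^{>R}|_h\le\mathbb E\big[\max(1,V^{-2})\,\epsilon(R/V^2)\big]\,n(h)=o(1)\,n(h).\tag{9}$$

Next let $B=1+|E-e|+\sum_j(V_j^2+V_j^{-2})$. Fix all variables except $x_j$, and restrict $x_j$ to the set where it has the largest modulus among $x_1,\dots,x_K$. On this set $\langle S\rangle\le B\langle x_j\rangle$. Therefore $|S|>R$ implies $|x_j|>R/B-1$, and the map $x_j\mapsto S$ shrinks chordal distances by a factor of at most $B^3$. Summing over $j$ gives
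$$\|\sigma^{>R}\|_h\le K\,\mathbb E\big[B^3\epsilon(R/B-1)\big]\,n(h)=o(1)\,n(h).$$
The rest of $\sigma$ has norm at most $|\sigma|_{\langle R\rangle^2h}$, and $|\hat\sigma|\le|\hat\nu|^2$. So for each $\varepsilon>0$ there is $L\geq1$ such that
$$n(h)\le(1+\varepsilon)\,|\nu*\nu|_{Lh}\qquad\text{for all }h>0.\tag{10}$$
In particular, $n(h)\le C|\nu|_h$.

*Step 4: a power tail.* By (9), we can fix $R$ with $|\nu^{>R}|_h\le|\nu|_h/8$ for all $h$. Let $\nu_a$ be the translate of $\nu$ by $a$, and let $h\le1$.

If $|a|\ge4R+1$ and $|x|,|x'|\le R$, then $(x-x'-a)^2\ge(x-x')^2+1$. So the scalar product of $\nu$ and $\nu_a$ is at most $(\mathrm e^{-1}+\frac14)|\nu|_h^2$, and $|\nu-\nu_a|_h^2\ge\frac12|\nu|_h^2$. For any $a\ne0$, the triangle inequality along the multiples of $a$ then gives
$$|\nu-\nu_a|_h^2\ge\tfrac12\lceil(4R+1)/|a|\rceil^{-2}\,|\nu|_h^2 .$$
Take independent $y,y'\sim\nu$. There is $c>0$ such that, for all $h\le1$,
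$$|\nu*\nu|_h^2=|\nu|_h^2-\tfrac12\mathbb E|\nu-\nu_{y-y'}|_h^2\le(1-c)|\nu|_h^2 .$$

Combine this with (10) for small $\varepsilon$, and with (8) for large $L$. We obtain constants $\vartheta<1$ and $L'>1$ such that $n(h)\le\vartheta\, n(L'h)$ for all small $h$. Thus $n(h)\le Ch^\alpha$ for some $\alpha>0$, and
$$\mu(|x|>R)\le \mathrm e^2\,n(1/R)\le CR^{-\alpha}.$$

*Step 5: the $L^2$ bound.* The law $\mu$ is stationary for the random Möbius map
$$\gamma(x)=-\frac1{V_1^2x+b}.\tag{11}$$
Step 4 gives the moment required by Li's theorem. Two values of $b$ with the same $V_1$ produce a non-trivial translation in the generated group. Its conjugate by $\gamma$ is a parabolic map fixing $0$, so the group is Zariski dense.

Apply the theorem with $\phi(x)=x$ on a large interval. We get $\hat\mu(t)\to0$, and hence $\hat\nu(t)\to0$. Now (10) with $\varepsilon=1$, together with (8), gives for any $t_0>0$
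$$n(h)^2\le C\,n(h)^2\sup_{|t|>t_0}|\hat\nu(t)|^2+Ct_0h,$$
where $C$ does not depend on $t_0$. Taking $t_0$ large yields $n(h)^2\le C'h$.

Consequently $\sum_I\mu(I)^2\le C''h$ for every partition of the circle into equal arcs $I$ of length $h$. The piecewise constant approximations of $\mu$ are thus bounded in $L^2$ of the circle, which proves the lemma. ∎

### C. Smoothness

For a real integrable $g$, let $c_k(g)=\int w^kg\,dx$. For $s\ge0$, let $X_s$ be the space with squared norm $\sum_{k\ge0}(1+k)^s|c_k|^2$. This is the Sobolev space of order $s/2$ on the circle. In particular, $X_0=L^2(\langle x\rangle^2dx)$.

Put $Dg(x)=\mathbb E\,V^{-2}g(x/V^2)$ and $Jg(x)=x^{-2}g(-1/x)$. Then
$$Tg=J\big[(Dg)^{*K}*\operatorname{law}(E-e)\big],$$
and this formula also makes sense for signed $g$.

We use the Hankel representation familiar from the supersymmetric approach [10, 20]. For $p\in\mathbb R^2$, set $u(p)=\hat g(|p|^2)$ and $v(p)=\hat g'(|p|^2)$. The Laguerre functions $\ell_k(p)=\mathrm e^{-|p|^2}L_k(2|p|^2)$ are the radial eigenfunctions of a harmonic oscillator. They satisfy $\mathcal F\ell_k=(-1)^k\ell_k$, where
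$$\mathcal Fu(p)=\frac1\pi\int \mathrm e^{-2ip\cdot p'}u(p')\,dp' .$$
The identity $\int_0^\infty \mathrm e^{-t+itx}L_k(2t)\,dt=w^k/(1-ix)$ gives
$$\frac1\pi\int\ell_k\,(u-v)\,dp=c_k,\qquad\frac1\pi\int\ell_k\,(u+v)\,dp=-c_{k+1}.\tag{12}$$

So the $X_s$ norm of $g$ is equivalent to the norm of the pair $(u,v)$ in the oscillator space
$$\Sigma^s=\{u\in H^s(\mathbb R^2):\langle p\rangle^su\in L^2\}.$$
Since $J$ multiplies $c_k$ by $(-1)^k$, it acts as $(u,v)\mapsto(-\mathcal Fv,-\mathcal Fu)$. Put $u_D(p)=\mathbb E\,u(Vp)$ and $v_D(p)=\mathbb E\,V^2v(Vp)$. Then $T$ acts as
$$(u,v)\mapsto\Big(-\mathcal F\big[\chi'u_D^K+K\chi\, u_D^{K-1}v_D\big],\ -\mathcal F\big[\chi\,u_D^K\big]\Big),\tag{13}$$
where $\chi$ and $\chi'$ are evaluated at $|p|^2$.

By (H), the averages over $V$ are bounded on $H^s$ and on polynomially weighted $L^2$ and $L^\infty$. Multiplication by $\chi(|p|^2)$ or $\chi'(|p|^2)$ is bounded on $\Sigma^s$. For integer $s$ this follows from the Leibniz rule, and for other $s$ from interpolation.

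**Lemma 3.** (a) *$T$ is a continuous polynomial map on $X_0$. For each $s$, some power of $T$ is a continuous polynomial map from $X_0$ to $X_s$.*

(b) *For integers $N\ge2$ and $s\ge2N+2$, the map $(E,g)\mapsto T_Eg$ is of class $C^{N-1}$ from $\mathbb R\times X_s$ to $X_s$.*

*Proof.* (a) It suffices to prove bounds that are uniform on bounded sets. If $g\in X_0$, then $\hat g\in H^1(\mathbb R)$, so $u$ is bounded. Because $K\ge2$, both brackets in (13) lie in $L^1\cap L^2$. On radial functions $\mathcal F$ has a Bessel kernel, and $|J_0(r)|\le\min(1,r^{-1/2})$. Hence after one step
$$|u(p)|+|v(p)|\le C\langle p\rangle^{-1/2}.\tag{14}$$

Suppose that (14) holds and $u,v\in\Sigma^s$. The products $u_D^K$ and $u_D^{K-1}v_D$ lie in $\langle p\rangle^{-s-1/2}L^2$. They also lie in $H^s$, since $H^s\cap L^\infty$ is an algebra. So the next pair lies in $\Sigma^s\cap H^{s+1/2}$. At the following step the products lie in $\Sigma^{s+1/2}$, and so does the resulting pair. Induction proves (a).

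(b) We claim that
$$\|\langle p\rangle^{2N}u_1u_2\|_{\Sigma^s}\le C\|u_1\|_{\Sigma^s}\|u_2\|_{\Sigma^s}.$$
Each Leibniz term has at most $s$ derivatives. Its total order, counting derivatives and powers of $p$, is at most $s+2N$. Assign powers of $p$ to the factor with more derivatives, up to total order $s$, and estimate this factor in $L^2$. The other factor has order at most $\max(s/2,2N)\le s-2$, so it is bounded. This proves the claim.

Each derivative of (13) in $E$ costs at most a factor $\langle p\rangle^2$. Taylor's formula now gives (b). ∎

By Lemmas 2 and 3, every real solution is infinitely differentiable on the circle.

## IV. Stability and convergence of the iterations

### A. The linearized equation

Let $g$ be a real solution. The derivative of $T$ at $g$ is
$$\mathcal Lf=K\,J(\beta*Df).$$
We consider it on complex $f$ with $\int f=0$. By Lemma 3, a power of $\mathcal L$ is compact. Its non-zero spectrum therefore consists of eigenvalues, which can accumulate only at zero, and the eigenvectors are smooth.

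**Lemma 4.** *If $E$ is not exceptional, every eigenvalue satisfies $|\lambda|<1$. If $E$ is exceptional, the only eigenvalue with $|\lambda|\ge1$ is $-1$, and $g$ is strictly positive on the circle.*

*Proof.* Let $\mathcal Lf=\lambda f$ with $\lambda\ne0$ and $f\ne0$. Then $Df\neq0$, and $\lambda Df$ is $K$ times the mean image of $Df$ under $y\mapsto-V_1^2/(y+b)$. The substitution $y=1/x$ turns this map into the inverse of (11). Thus $F(x)=x^{-2}(Df)(1/x)$ satisfies
$$\lambda F(x)=K\,\mathbb E\big[\gamma'(x)F(\gamma(x))\big]=K\,\mathbb E\big[V_1^2\,(JF)(V_1^2x+b)\big].\tag{15}$$

Since $\int F=0$, its Fourier series on the circle splits $F$ into two functions, in the Hardy spaces $\mathcal H^1$ of the upper and lower half-planes. The operator in (15) preserves both spaces, so both parts satisfy (15). After complex conjugation if necessary, we may assume that $0\ne F\in\mathcal H^1(\mathbb C_+)$.

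Equation (15) then holds throughout $\mathbb C_+$. The functions $\operatorname{Im}z\,|F(z)|$ and $\operatorname{Im}z\,|JF(z)|$ are bounded, and they vanish at the boundary, infinity included. We distinguish two cases according to the density $\sigma=Jg$ of $S$.

*Case 1: $\sigma(0)>0$.* Then $g(x)\ge c/x^2$ for large $|x|$. To bound $\sigma(s)$ from below, keep $e$ and $V_j^{\pm1}$ bounded. Keep $x_2,\dots,x_K$ in a fixed distant interval, on the side opposite to $s$. The equation $S=s$ then gives a large value of $|x_1|$, of order $\langle s\rangle$. Hence $\sigma(s)\geq c\langle s\rangle^{-2}$, which means
$$g(x)\ge c\langle x\rangle^{-2}.\tag{16}$$

Call $\Lambda$ a *lift* if its Cauchy projection is $g$. Lifts are characterized by the equations $\int w^kd\Lambda=c_k(g)$ for $k\geq 0$. They therefore form a compact convex set of laws on $\overline{\mathbb C}_+\cup\{\infty\}$, none of which charges $\infty$. This set is invariant under $T$.

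The continuous functional
$$\mathcal I(\Lambda)=\int\operatorname{Im}z\,|F(z)|\,\Lambda(dz)$$
attains a maximum on the lifts. The maximum is positive: by (16), a small Cauchy component of $g$ can be replaced by a point mass at its pole, and the pole can be chosen where $F\ne0$.

Let $z_1,\dots,z_K$ be independent with the law of a lift $\Lambda$, and let $z_0$ be given by (1). By (5), we may replace $x_2,\dots,x_K$ in (15) by $z_2,\dots,z_K$. Hence
$$\lambda F(z_1)=K\,\mathbb E\big[V_1^2z_0^2F(z_0)\,\big|\,z_1\big]\qquad\text{when }z_1\in\mathbb C_+ .$$
We also have the conservation law $\operatorname{Im}z_0=|z_0|^2\sum_jV_j^2\operatorname{Im}z_j$. By symmetry between the branches,
$$|\lambda|\,\mathcal I(\Lambda)\le K\,\mathbb E\big[V_1^2\operatorname{Im}z_1\,|z_0^2F(z_0)|\big]=\mathcal I(T\Lambda).\tag{17}$$

Suppose that $|\lambda|\ge1$ and that $\Lambda$ is a maximizer. Then $|\lambda|=1$, the law $T\Lambda$ is also a maximizer, and (17) is an equality. So, almost surely,
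$$z_0^2F(z_0)\in\lambda F(z_j)\cdot[0,\infty)\qquad\text{for every }j\geq1\text{ with }z_j\in\mathbb C_+ .\tag{18}$$

Let $Z$ be the zero set of $F$ in $\mathbb C_+$. By (18), $T\Lambda(Z)\ge1-(1-\Lambda(Z))^K$. If $\Lambda(Z)>0$, then $T^n\Lambda(Z)\to1$ and $\mathcal I(T^n\Lambda)\to0$, which is impossible. Thus no maximizer charges $Z$.

It follows from (18) that $\arg F(z_1)=\arg F(z_2)$ whenever both points lie in $\mathbb C_+$. By independence, $\arg F$ is $\Lambda$-almost everywhere constant on $\mathbb C_+$. The constant is the same for all maximizers, because they form a convex set.

Equation (18) now says that $z_0^2/\lambda>0$ whenever $z_0\in\mathbb C_+$. So $\lambda=\mathrm e^{2i\alpha}$ with $0<\alpha<\pi$, and the non-real parts of $T\Lambda$ and $T^2\Lambda$ lie on the ray $\arg z=\alpha$.

Take $z_j\sim T\Lambda$, all conditioned to lie in $\mathbb C_+$, and put $r=\sum_jV_j^2|z_j|$. The imaginary part of (1) gives $|z_0|=1/r$, and the real part then gives
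$$e-E=2r\cos\alpha .$$
The variables $e$ and $r$ are independent. If $\cos\alpha\ne0$, both are constant, and so is $V^2$, contrary to (H). Therefore $\cos\alpha=0$. This means that $E$ is exceptional and $\lambda=-1$.

*Case 2: $\sigma(0)=0$.* Let $A=\{x\in\mathbb R:g(x)>0\}$. Take $(e,V_1,\dots,V_K)$ in the support of the disorder, with all $V_j\neq0$, and take components $I_1,\dots,I_K$ of $A$. Since $A$ is open, $\sigma$ is positive on the interval $I=E-e+\sum_jV_j^2I_j$. Hence
$$0\notin I,\qquad-1/I\subset A .\tag{19}$$
In particular, $A\ne\mathbb R$.

For a point $x$ of an interval $(a,a')\neq\mathbb R$, put
$$\delta(x)=\Big(\frac1{x-a}+\frac1{a'-x}\Big)^{-1}.$$
This quantity increases strictly with the interval. It is multiplied by the derivative under positive affine maps and under $x\mapsto-1/x$. By concavity of the harmonic mean, it is superadditive under sums of intervals. Defining $\delta$ on $A$ component by component, we get from (19)
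$$\delta(x_0)\ge x_0^2\sum_jV_j^2\delta(x_j).\tag{20}$$

The inequality is strict with positive probability. If $A$ has a bounded component, it is strict when all $x_j$ lie in that component and $x_1\ne x_2$. Otherwise $A$ is a single half-line, since opposite half-lines would give $I=\mathbb R$. In that case $-1/I$ is a proper subinterval of $A$, and the inequality is again strict.

The function $F$ is $O(\langle x\rangle^{-2})$ and is non-zero almost everywhere on $\mathbb R$. So $\mathbb E\,\delta(x_0)|F(x_0)|$ is finite and positive. Equations (15) and (20) give
$$|\lambda|\,\mathbb E\,\delta(x_1)|F(x_1)|\le\mathbb E\Big[x_0^2|F(x_0)|\sum_jV_j^2\delta(x_j)\Big]<\mathbb E\,\delta(x_0)|F(x_0)| .$$
Thus $|\lambda|<1$.

Finally, suppose $E$ is exceptional. Multiplying all $x_j$ by $c>0$ then divides $x_0$ by $c$. Differentiating at $c=1$ shows that $(xg)'$ is an eigenvector with eigenvalue $-1$. So Case 1 holds, and (16) gives the positivity of $g$. ∎

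### B. From local to global convergence

Let $E$ be non-exceptional, and let $g$ be any real solution. By Lemma 4, $\mathcal L$ has spectral radius less than one. So $g$ has a neighbourhood $\mathcal N$ in $\{f\in X_0:\int f=1\}$ on which
$$\|T^nf-g\|_{X_0}\le C\theta_0^n,\qquad\theta_0<1 .$$
By Lemma 3(a), this bound holds for large $n$ in every $X_s$, with the same $\mathcal N$ and $\theta_0$. Fix $g_*\in\mathcal N$ that is smooth and strictly positive on the circle.

Let $g^{(0)}$ be as in Theorem 1(iii). The map $T$ sends a Cauchy density to a mixture of Cauchy densities, so it preserves lower bounds of the form (16). After finitely many steps we may therefore assume that $g^{(0)}$ lies in $X_2$ and is strictly positive on the circle.

For complex $\zeta$, define a *real* function $f_\zeta$ by
$$c_k(f_\zeta)=(1-\zeta)\,c_k(g_*)+\zeta\,c_k(g^{(0)}),\qquad k\ge0 .$$
These Fourier series converge absolutely. Hence $f_\zeta$ is a probability density for all $\zeta$ in a connected complex neighbourhood $\Omega$ of $[0,1]$.

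By (12) and (13), $c_k(T^nf_\zeta)-c_k(g)$ is a polynomial in $\zeta$. It is bounded by $2$ on $\Omega$. On a fixed small disc around $\zeta=0$ we have $f_\zeta\in\mathcal N$, so there it is bounded by $C_s\theta_0^n(1+k)^{-s/2}$. The two-constants theorem gives $\omega>0$, independent of $k$, $n$ and $s$, such that
$$|c_k(g^{(n)})-c_k(g)|\le C'_s\,\theta_0^{\omega n}(1+k)^{-\omega s/2}.\tag{21}$$

Since $s$ is arbitrary, $g^{(n)}$ converges to $g$ exponentially fast in every $C^m$ norm. Any two real solutions are limits of the same sequence, so they coincide. Together with Lemma 1, this proves existence and uniqueness at non-exceptional energies.

### C. Dependence on the energy

Let $g$ be a real solution at an arbitrary energy $E_0$. Take $N$ and $s$ as in Lemma 3(b). By Lemma 4, $1-\mathcal L$ is invertible on the functions in $X_s$ with zero integral. The implicit function theorem gives a $C^{N-1}$ curve of fixed points of $T_E$ in $X_s$, with integral one, passing through $g$.

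For $E$ near $E_0$ these fixed points are non-negative, and so they are real solutions. If $E_0$ is exceptional, this follows from the strict positivity of $g$. Otherwise $T_E$ contracts a small ball around $g$ in a suitable equivalent norm, and its fixed point is the limit of the probability densities $T_E^ng$.

For $E\ne E_0$ close to $E_0$, the curve is therefore the unique solution $g_E$. Letting $E\to E_0$ proves uniqueness at an exceptional energy too. Since $N$ and $s$ can be arbitrarily large, Theorem 1(i) follows.

It remains to identify the spectral density. For $z\in\mathbb C_+$, let $g_z$ be the Cauchy projection of the law of $\Gamma(z)$, and let $\Phi_z$ be the Fourier transform of $Dg_z$. From $G=-1/S_+$ and (5),
$$\mathbb E\,G(z)=i\int_0^\infty\mathbb E\big[\mathrm e^{it(z-e)}\big]\,\Phi_z(t)^{K+1}dt .\tag{22}$$

The functions $c_k(g_z)=\mathbb E\,w(\Gamma(z))^k$ are holomorphic and bounded by one. By Lemma 1 and uniqueness, they extend continuously to the real axis, with values $c_k(g_E)$. These values are $O(k^{-4})$ uniformly on compact intervals. The two-constants theorem then gives $c_k(g_z)=O(k^{-2})$ uniformly for $z$ near any given real point.

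Hence $g_z\to g_E$ in $X_0$ as $z\to E$, and $\Phi_z^{K+1}$ converges in $L^1$. So the Stieltjes transform (22) extends continuously to $\mathbb R$. By Stieltjes inversion, $\rho$ has a continuous density, given by (4) with $g_E$ in place of the iterates.

Formula (3) is a continuous quadratic form on $X_0$ that does not involve $E$ explicitly. Since $E\mapsto g_E$ is smooth, so is $\rho(E)$. Both expressions in (4) are locally Lipschitz functions of the iterates in $X_0$, so (21) gives their exponential convergence. This completes the proof of Theorem 1. ∎

## V. Diagonal disorder

Let $V=1$, and let $e$ be any non-constant variable with all moments finite. No energy is exceptional, so the iterations converge at every real $E$. This covers the uniform law of Ref. [4] at every width, including the spectral ends. It also covers Bernoulli disorder of any non-zero strength.

**Corollary.** *For such disorder, $\rho\in C^\infty(\mathbb R)$, and $\rho(E)>0$ whenever the distance from $E$ to the support of $e$ is less than $2\sqrt K$.*

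*Proof.* In Case 1 of Lemma 4, positivity follows from (16) and (3). Suppose that Case 2 holds, and choose $e$ in the support with $|E-e|<2\sqrt K$. The map $\phi(x)=-1/(E-e+Kx)$ is elliptic. By (19), it sends the set $A'=(A+\dots+A)/K$, which contains $A$, into $A$.

If $\phi$ has infinite order, the iterates of $A$ cover the circle, although $\infty\notin A$. If $\phi$ has finite order, then $\phi(A)=A$, and hence $A'=A$. An open set that is closed under averaging is an interval, and an elliptic map preserves no proper arc. Both alternatives are impossible. ∎

Some condition on the tails is needed. Suppose that $e$ has an atom at $e_0$ and that $\mathbb P(|e|>t)\ge t^{-a}$ for large $t$, where $a(K+1)<1$. With probability at least $ct^{-a(K+1)}$, the vertex $0$ carries the value $e_0$ and all its neighbours have $|e_j|>t$.

On this event the vector $\psi=\delta_0-\sum_j\delta_j/(e_j-e_0)$ satisfies $\|(M-e_0)\psi\|\le C/t$ and $\|\psi-\delta_0\|\le C/t$. So $\rho$ gives mass at least $c't^{-a(K+1)}$ to an interval of length $O(1/t)$. It cannot have a bounded density.

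## VI. Off-diagonal disorder

Let $e=0$. Under (H), for example when $|V|$ takes two different non-zero values, Theorem 1 shows that $\rho$ is smooth even at $E=0$.

The iterations, however, need not converge at that energy. Suppose that the iterates of some initial law converge to a real solution. Dilate the initial law by $c\ne1$. The even iterates then converge to the solution dilated by $c$, and the odd iterates to the solution dilated by $1/c$. These limits differ. The same argument applies under (G).

The Gaussian model of Ref. [4] does not satisfy (H), because $1/V$ has no first moment. Lemma 1 still applies, and the regularity estimates of Section III can be replaced by direct ones.

*Proof of Theorem 2.* Fix $E\ne0$.

*Step 1: compactness.* Let $g\in X_0$ and $\Phi(t)=\mathbb E\,\hat g(V^2t)$. For $2<q\le\infty$,
$$\|\Phi\|_q\le\mathbb E|V|^{-2/q}\,\|\hat g\|_q,\qquad\|\Phi'\|_2\le\mathbb E|V|\,\|\hat g'\|_2 .$$
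Thus $\psi=\mathrm e^{iEt}\Phi^K$ and $\psi'$ lie in $L^q(0,\infty)$ for $1<q\le2$. So $T$ is a continuous polynomial map on $X_0$. The bound with $q=3$ shows that both expressions in (4) are still locally Lipschitz.

The Bessel estimate used for (14) shows that the Fourier transform of $Tg$ and its derivative are $O(t^{-1/4})$. The same then holds for $\Phi$ and $\Phi'$ at the second step. At that step, therefore, the $H^1$ norm of $\psi$ outside $[\varepsilon,1/\varepsilon]$ tends to zero with $\varepsilon$, uniformly for bounded $g$. On $[\varepsilon,1/\varepsilon]$, the function
$$\Phi(t)=\int_0^\infty\hat g(s)\,(2\pi st)^{-1/2}\,\mathrm e^{-s/2t}\,ds$$
is bounded in $C^2$. Hence $T^2$ maps bounded subsets of $X_0$ to relatively compact ones. In particular, $\mathcal L^2$ is compact.

*Step 2: bounds for an arbitrary initial law.* Write $\sum_jV_j^2x_j=rW$ with $r=\sum_jV_j^2$. The variable $r$ is chi-squared and independent of $W$. So, away from zero, $rW$ has a density bounded by $C/|y|$, whatever the law $\mu$ of the $x_j$. Since $E\ne0$, the density of $S$ is bounded near zero.

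Thus $T\mu$ has a density bounded by $C/x^2$ for large $|x|$. This property survives multiplication by $V^2$, independent sums and translations. So $S$ has such tails at the second step, and $T^2\mu$ has a bounded density near zero. For $x\sim T^2\mu$ we get
$$|\Phi(t)|\le\mathbb E\,|1-2itx|^{-1/2}\le C\langle t\rangle^{-1/2}.\tag{23}$$
At the third step, $S$ therefore has a square-integrable density with tails $O(s^{-2})$.

So $T^3\mu$ lies in a fixed bounded subset of $X_0$, and $T^5\mu$ lies in a fixed compact subset. In particular, every real solution belongs to $X_0$.

*Step 3: stability.* For a real solution, $x$ has the sign opposite to $E$ with positive probability. Otherwise $S$ would have the sign of $E$, and $x_0$ would have the opposite sign. So $W$ also has the sign opposite to $E$ with positive probability. The density of $S=E+rW$ is then bounded below near zero, and (16) follows as before.

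Dilation by $V^2$ has norm at most $\max(|V|,1/|V|)^{2/3}$ on $L^{3/2}$ densities on the circle. So the function $F$ in (15) lies in that space. By the theorem of M. Riesz, it splits into two functions of class $\mathcal H^1$. This is all the regularity of $F$ used in Case 1 of Lemma 4. Hence $\mathcal L$ has spectral radius less than one.

*Step 4: convergence.* For a Cauchy initial density, the proof of (21) applies with $s=0$. It gives $c_k(g^{(n)})\to c_k(g)$ for every $k$ and every real solution $g$, which proves uniqueness. By Step 2 the convergence holds in $X_0$. The iterates therefore enter $\mathcal N$, and from then on they converge exponentially fast.

Finally, $g_z$ solves the real equation at energy $\operatorname{Re}z$, with an independent Cauchy variable of width $\operatorname{Im}z$ added to $S$. The bounds of Step 2 are preserved by this addition, so (23) holds for $\Phi_z$, uniformly for $z$ near $E$. By Lemma 1 and uniqueness, $\Phi_z$ converges pointwise as $z\to E$. Since $K+1\ge3$, dominated convergence in (22) shows that $\rho$ has a continuous density near $E$. It equals the limit of both expressions in (4). ∎

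## VII. Conclusion

Under (H), and under (G), the Cauchy iteration converges exponentially fast to the exact spectral density at every non-exceptional energy. The initial Cauchy parameters need not be self-consistent. Conservation of the imaginary part prevents the linearized iteration from expanding, and disorder removes its neutral modes. The argument does not distinguish localized from extended states. Under (H) it also shows that branching makes the spectral density smooth for discrete disorder, in contrast with the line.

The proof gives no explicit value of the rate $\theta$, and it concerns exact distributions rather than finite numerical samples. We have not treated fluctuating coordination numbers, or the singularity of the Gaussian model at $E=0$ discussed in Ref. [4].

## References

[1] R. Abou-Chacra, D. J. Thouless and P. W. Anderson, J. Phys. C **6**, 1734 (1973).

[2] R. Froese, D. Hasler and W. Spitzer, Commun. Math. Phys. **269**, 239 (2007).

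[3] R. Drogin and C. K. Smart, arXiv:2511.10564.

[4] E. Bogomolny and O. Giraud, *Calculation of mean spectral density for statistically uniform tree-like random models*, arXiv:1310.1299.

[5] V. Bapst, arXiv:1303.4908.

[6] G. Parisi, S. Pascazio, F. Pietracaprina, V. Ros and A. Scardicchio, arXiv:1812.03531.

[7] J. D. Miller and B. Derrida, J. Stat. Phys. **75**, 357 (1994).

[8] A. Aggarwal and P. Lopatto, arXiv:2503.08949.

[9] F. Wegner, Z. Phys. B **44**, 9 (1981).

[10] V. Acosta and A. Klein, J. Stat. Phys. **69**, 277 (1992).

[11] M. Kaminaga, arXiv:2605.00478.

[12] D. R. Dolai, M. Krishna and A. Mallick, Commun. Math. Phys. **378**, 299 (2020).

[13] C. Bordenave, arXiv:2606.03006.

[14] R. Carmona, A. Klein and F. Martinelli, Commun. Math. Phys. **108**, 41 (1987).

[15] C. Bordenave and M. Lelarge, Random Struct. Algorithms **37**, 332 (2010); C. Bordenave, P. Caputo and D. Chafaï, Ann. Probab. **39**, 1544 (2011).

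[16] M. Aizenman, R. Sims and S. Warzel, Probab. Theory Relat. Fields **136**, 363 (2006).

[17] J. Li, *Decrease of Fourier coefficients of stationary measures*, Math. Ann. **372**, 1189 (2018); arXiv:1706.07184.

[18] A. Gorodetski, V. Kleptsyn and G. Monakov, *Hölder regularity of stationary measures*, arXiv:2209.12342.

[19] S. Becker and I. Oltman, arXiv:2609.38017.

[20] A. Klein, Adv. Math. **133**, 163 (1998).
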